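# A sharp volume bound for intersections of few ellipsoids with arbitrary centers, with an application to the smallest enclosing ellipsoid problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be an intersection of $p$ ellipsoids in $\mathbb{R}^n$, $2\le p\le n$, with arbitrary centers and shapes and with a nonempty interior. We show that a semidefinite program of polynomial size produces an ellipsoid that contains $K$ and has volume at most $(4n/\sqrt p)^{p-1}\operatorname{vol}K$. When $p=o(n/\log n)$, its volume radius is therefore within a factor $1+o(1)$ of that of the smallest enclosing ellipsoid. For $n\ge 3p-1$ we obtain an explicit bound on the ratio to $\operatorname{vol}K$ that is best possible whenever $p$ divides $n+1$. The bounds extend to $n$-dimensional linear images of such intersections from spaces of any dimension. The proof rests on a volume estimate for sublevel sets of quadratic mappings, which we derive from Gromov's waist theorem.

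**Keywords** Outer approximation problems · Löwner–John ellipsoid · Quadratic mappings · Semidefinite relaxation · Waist inequality

## 1 Introduction

In estimation and control, the set of states consistent with several pieces of information is often an intersection of ellipsoids, and one wishes to replace it by a single ellipsoid. The largest inscribed ellipsoid is found by convex programming. The smallest enclosing one is much less accessible, since even testing a candidate is NP-hard [7, Sect. 3.7].

This difficulty led Beck [5] to look for classes of ellipsoids on which outer approximation is tractable. He proved that the smallest *ball* around an intersection of at most $n-1$ *balls* in $\mathbb{R}^n$, with nonempty interior, is defined by a convex combination of the given inequalities. With no limit on the number of balls, even this problem is NP-hard [19]. Here we keep the assumption that there are few constraints and return to the original question.

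**Main problem (ellipsoid enclosing an intersection of ellipsoids):** Given arbitrary ellipsoids $\mathcal{E}_1,\dots,\mathcal{E}_p\subset\mathbb{R}^n$ whose intersection $K$ has a nonempty interior, find an ellipsoid $\mathcal{E}\supseteq K$ of nearly minimal volume.

The loss is usually measured in volume radius, that is, by $(\operatorname{vol}\mathcal{E}/\operatorname{vol}\mathcal{E}^*)^{1/n}$, where $\mathcal{E}^*$ is the smallest ellipsoid containing $K$.

There are two classical approaches. The first takes nonnegative combinations of the constraints. It includes Kahan's construction for two concentric ellipsoids [13] and the S-procedure [7]; see [18] for a comparison of its variants. With distinct centers its loss is unbounded, already for $p=2$. For two unit balls whose centers are $2-2\varepsilon$ apart, every combination is a ball of radius at least $\sqrt\varepsilon$, whereas $\operatorname{vol}\mathcal{E}^*=O(\varepsilon^{(n+1)/2})$ as $\varepsilon\to0$. The second approach dilates an inscribed ellipsoid. At the analytic center it guarantees a factor $p$ in radius, or $p^n$ in volume; the sharp dilation factor is due to Zhang and Xia [20].

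Mittal and Hanasusanto [17] derived further semidefinite approximations and showed that, for polytopes, they are never worse than dilating the largest inscribed ellipsoid. For fixed $p$, containment can be tested to any given accuracy in polynomial time [6], but the degree of the polynomial grows with $p$. We know of no earlier method for the main problem that is polynomial in both $n$ and $p$ and has a guarantee tending to one.

We will show that an intersection of few ellipsoids has nearly the volume radius of an enclosing ellipsoid, and that this ellipsoid can be computed. Put

$$
\rho(n,p)=\pi^{(p-1)/2}\,\frac{\Gamma\big(\frac{n+p+1}{2}\big)}{\Gamma\big(\frac n2+1\big)}\left(\frac{n^n}{(n-p+1)^{n-p+1}\,p^p}\right)^{1/2}. \tag{1}
$$

For $2\le p\le n$ we prove the following in Sect. 3.

(i) One semidefinite program yields an ellipsoid $\mathcal{E}\supseteq K$ with $\operatorname{vol}\mathcal{E}\le(4n/\sqrt p)^{p-1}\operatorname{vol}K$. Its loss is thus at most $(4n)^{(p-1)/n}$, which tends to one if $p=o(n/\log n)$.

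(ii) If $n\ge3p-1$, the same ellipsoid satisfies $\operatorname{vol}\mathcal{E}\le\rho(n,p)\operatorname{vol}K$.

(iii) The supremum of $\operatorname{vol}\mathcal{E}^*/\operatorname{vol}K$ over all such $K$ is at least $(n/(2\sqrt p))^{p-1}$. It equals $\rho(n,p)$ if $n\ge 3p-1$ and $p$ divides $n+1$.

For two ellipsoids, the volume factor $2^n$ is replaced by $\rho(n,2)\sim\sqrt{\pi e/8}\;n$. Formula (1) equals $1$ at $p=1$. At $p=n+1$ it is the value of $\operatorname{vol}\mathcal{E}^*/\operatorname{vol}K$ for a simplex, which by Barthe's theorem [3] is the maximum over all convex bodies. Statements (i) and (ii) also hold for $n$-dimensional linear images of intersections in $\mathbb{R}^N$, with no dependence on $N$.

The ellipsoid we analyze adds a correction to a combination of the constraints. The correction is built from the linearizations of the constraints at the center of that combination. The main work is a matching lower bound on $\operatorname{vol}K$, which rests on the estimate developed in Sect. 2.

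**Notation.** Throughout, $k=p-1$ and $m=n-p+1$. We use ";" to stack vectors, $\mathbf 1$ for the vector of ones and $\otimes$ for the Kronecker product. The relations $A\succeq0$ and $A\succ0$ mean that $A$ is symmetric positive semidefinite and positive definite, respectively. The unit sphere of $\mathbb{R}^{d+1}$ is $\mathbb{S}^d$, and $\mathcal{H}^r$ is $r$-dimensional Hausdorff measure. The unit ball of $\mathbb{R}^n$ has volume $\kappa_n=\pi^{n/2}/\Gamma(n/2+1)$.

## 2 A class of quadratic mappings with a large sublevel set

This section concerns mappings $(f_1;\dots;f_p):\mathbb{R}^n\to\mathbb{R}^p$ whose components are convex quadratic functions adding up to $\|x\|^2$:

$$
f_i(x)=x^TB_ix+g_i^Tx,\qquad B_i\succeq0,\qquad \sum_{i=1}^pB_i=I,\qquad \sum_{i=1}^pg_i=0. \tag{2}
$$

We show that one of the sets

$$
S_t=\{x\in\mathbb{R}^n: f_i(x)\le t_i,\ i=1,\dots,p\},\qquad \mathbf 1^Tt=1,
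$$

has a large volume. Section 2.1 prepares the geometric tool, and Sect. 2.2 contains the estimate.

### 2.1 A weighted waist inequality

Waist inequalities state that a continuous mapping must have a large fiber. Klartag [14] applied them to convex bodies, and Akopyan and Karasev [1] obtained the waist of the ball by lifting it to a sphere. We will use a similar lifting. The starting point is the following theorem of Gromov; see also Memarian [16].

**Lemma 2.1** ([10]) *Let $1\le k<d$ and let $T:\mathbb{S}^d\to\mathbb{R}^k$ be continuous. Then $T$ has a fiber $F$ such that, for every $\varepsilon>0$, the geodesic $\varepsilon$-neighborhood of $F$ has at least the volume of the geodesic $\varepsilon$-neighborhood of an equator $\mathbb{S}^{d-k}$.*

We insert a weight by means of a Möbius transformation, a device familiar from the conformal volume of Li and Yau [15].

**Lemma 2.2** *Let $r=d-k\ge1$, and let $T:\mathbb{S}^d\to\mathbb{R}^k$ be a polynomial mapping whose fibers have dimension at most $r$. For every $b\in\mathbb{R}^{d+1}$ with $\|b\|<1$, some fiber $F$ satisfies*

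$$
\int_F(1+b^T\omega)^{-r}\,d\mathcal{H}^r(\omega)\ \ge\ \mathcal{H}^r(\mathbb{S}^r)=\frac{2\pi^{(r+1)/2}}{\Gamma(\frac{r+1}2)}.
$$

*Proof* After a rotation, $b=(\beta;0)$. Writing $\omega=(\omega_1;\omega')$, set

$$
\Psi(\omega)=\frac{(\omega_1+\beta;\ \sqrt{1-\beta^2}\,\omega')}{1+\beta\omega_1}.
$$

This is a conformal diffeomorphism of $\mathbb{S}^d$ that multiplies lengths at $\omega$ by $\sqrt{1-\beta^2}/(1+b^T\omega)$. The integral in the statement is therefore at least $\mathcal{H}^r(\Psi(F))$.

Choose $F$ so that $\Psi(F)$ is the fiber of $T\circ\Psi^{-1}$ given by Lemma 2.1. The Euclidean $\varepsilon$-neighborhood of a subset of $\mathbb{S}^d$ meets the sphere of radius $\varrho$ in a dilated geodesic neighborhood, whose radius depends only on $\varrho$ and $\varepsilon$. Integrating over $\varrho$ shows that the comparison in Lemma 2.1 also holds for Euclidean neighborhoods.

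Letting $\varepsilon\to0$, we find that the lower $r$-dimensional Minkowski content of $\Psi(F)$ is at least $\mathcal{H}^r(\mathbb{S}^r)$. The set $\Psi(F)$ is compact and semialgebraic of dimension at most $r$, and hence $r$-rectifiable. For closed $r$-rectifiable sets, Minkowski content equals $\mathcal{H}^r$ [8, Theorem 3.2.39]. □

### 2.2 The volume estimate

Let $G$ be the $p\times n$ matrix with rows $g_i^T$. Since $G^T\mathbf 1=0$, the subspace $\mathbf 1^\perp$ is invariant under $GG^T$. Denote the eigenvalues of $GG^T$ on this subspace by $\sigma_1^2,\dots,\sigma_k^2$, where $\sigma_j\ge0$. The next bound depends on these numbers but not on the matrices $B_i$.

**Theorem 2.1** *Let $p\ge2$ and let $f_1,\dots,f_p$ satisfy (2). Then there is a $t\in\mathbb{R}^p$ with $\mathbf 1^Tt=1$ and*

$$
\operatorname{vol}S_t\ \ge\ \frac{\sqrt p\;\pi^{m/2}}{\Gamma\big(\frac{n+p+1}2\big)}\prod_{j=1}^k(\sigma_j^2+2)^{-1/2}. \tag{3}
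$$

*Proof* **(lifting)** Let $d=n+2p-1$ and $r=d-k=n+p$. Write the points of $\mathbb{S}^d$ as $(x;z_1;\dots;z_p)$ with $x\in\mathbb{R}^n$ and $z_i\in\mathbb{R}^2$, and define

$$
T_i(x;z_1;\dots;z_p)=f_i(x)+\|z_i\|^2,\qquad i=1,\dots,p.
$$

By (2), $T$ maps the sphere into the $k$-dimensional plane $\mathbf 1^Tt=1$. Fix $t$ in this plane and put $h_i(x)=t_i-f_i(x)$, so that

$$
\|x\|^2+\sum_{i=1}^p h_i(x)=1. \tag{4}
$$

The fiber $F_t$ consists of the points with $x\in S_t$ and $\|z_i\|^2=h_i(x)$ for all $i$. Its dimension is at most $r$. The part on which some $z_i$ vanishes has dimension at most $r-1$ and is $\mathcal{H}^r$-null.

The rest of the fiber is parametrized by $x\in S_t^\circ=\{x:h_i(x)>0\text{ for all }i\}$ and the polar angles of $z_1,\dots,z_p$. The area element is

$$
\Big(\prod_i h_i\Big)^{1/2}\det\Big(I+\sum_i\frac{\nabla f_i\nabla f_i^T}{4h_i}\Big)^{1/2}=2^{-p}\sqrt{\det J(x)},
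$$

where $J(x)$ is the $p\times p$ matrix

$$
J(x)=4\operatorname{diag}(h_1,\dots,h_p)+(\nabla f_i^T\nabla f_j)_{i,j}.
$$

Here we used $\det(I+XY)=\det(I+YX)$. Apply Lemma 2.2 with the weight vector $(b;0)$ and integrate over the angles. We obtain that, for every $b\in\mathbb{R}^n$ with $\|b\|<1$, some $t$ satisfies

$$
\pi^p\int_{S_t^\circ}\frac{\sqrt{\det J(x)}}{(1+b^Tx)^r}\,dx\ \ge\ \frac{2\pi^{(r+1)/2}}{\Gamma(\frac{r+1}2)}. \tag{5}
$$

**(the determinant)** Let $x\in S_t^\circ$. For $c\in\mathbb{R}^p$ put $B(c)=\sum_ic_iB_i$. Then

$$
c^TJ(x)c=\|G^Tc+2B(c)x\|^2+4\sum_ic_i^2h_i(x).
$$

By (2), the operator norm of $B(c)$ is at most $\|c\|_\infty$. Together with (4), this gives

$$
\mathbf 1^TJ(x)\mathbf 1=4,\qquad c^TJ(x)c\le\|G^Tc\|^2+4c^TGB(c)x+4\|c\|_\infty^2. \tag{6}
$$

Let $u_1,\dots,u_k\in\mathbf 1^\perp$ be orthonormal eigenvectors of $GG^T$ for the eigenvalues $\sigma_j^2$. Any two entries of a unit vector differ by at most $\sqrt2$. We can therefore subtract a multiple of $\mathbf 1$ from $u_j$ to obtain a vector $c_j$ with

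$$
\|c_j\|_\infty\le1/\sqrt2,\qquad \|G^Tc_j\|=\sigma_j.
$$

The matrix with columns $\mathbf 1/\sqrt p,c_1,\dots,c_k$ has determinant $\pm1$. Hadamard's inequality in this basis and (6) yield

$$
\det J(x)\le\frac4p\prod_{j=1}^k(\sigma_j^2+2)(1+a_j^Tx),\qquad a_j=\frac{4B(c_j)G^Tc_j}{\sigma_j^2+2}. \tag{7}
$$

**(the weight)** We have $\|a_j\|\le2\sqrt2\,\sigma_j/(\sigma_j^2+2)\le1$. Choose

$$
b=\frac1{2r}\sum_{j=1}^ka_j.
$$

This vector has norm less than one and does not depend on $t$. Since $\|x\|\le1$, the $k$ numbers $1+a_j^Tx$ are nonnegative. The arithmetic–geometric mean inequality, applied to them and to $2r-k$ copies of $1$, gives

$$
\prod_{j=1}^k(1+a_j^Tx)\le(1+b^Tx)^{2r}.
$$

By (7), the integrand in (5) is then at most $2p^{-1/2}\prod_j(\sigma_j^2+2)^{1/2}$, whichever $t$ occurs there. Since $(r+1)/2-p=m/2$, inequality (3) follows. □

## 3 Finding an ellipsoid enclosing a given intersection of ellipsoids

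We treat a more general form of the main problem. Let $2\le p\le n$ and

$$
q_i(v)=\|D_iv+d_i\|^2-1,\qquad K=\{\Pi v:\ v\in\mathbb{R}^N,\ q_i(v)\le0,\ i=1,\dots,p\}, \tag{8}
$$

where $\Pi$ is an $n\times N$ matrix. We assume that

$$
\operatorname{rank}\Pi=n,\qquad \sum_iD_i^TD_i\succ0,\qquad q_i(\bar v)<0\ \text{ for some $\bar v$ and all }i. \tag{9}
$$

The main problem is the case in which $\Pi=I$ and every $D_i$ is nonsingular. The general form also covers the set of possible states of a linear system whose initial state, disturbances and measurement errors obey $p$ ellipsoidal bounds in total, provided (9) holds.

### 3.1 A family of enclosing ellipsoids

For a vector $\lambda\in\mathbb{R}^p$ with positive entries, complete the square:

$$
q_\lambda(v):=\sum_i\lambda_iq_i(v)=(v-v_\lambda)^TA_\lambda(v-v_\lambda)-\gamma_\lambda .
$$

By (9), $A_\lambda\succ0$ and $\gamma_\lambda>0$. Define the affine functions

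$$
\ell_i(v)=-\frac{\lambda_i}{\gamma_\lambda}\Big(q_i(v_\lambda)+\nabla q_i(v_\lambda)^T(v-v_\lambda)\Big).
$$

They add up to one, and by convexity $\ell_i(v)\ge0$ whenever $q_i(v)\le0$. Set $s=\max\{2,m/p\}$ and

$$
Q_\lambda(v)=\frac{s}{\gamma_\lambda}q_\lambda(v)-2\sum_{i<j}\ell_i(v)\ell_j(v)
=\frac{s}{\gamma_\lambda}q_\lambda(v)+\sum_i\ell_i(v)^2-1. \tag{10}
$$

The first expression is nonpositive wherever all the $q_i$ are. The second shows that $Q_\lambda$ is strictly convex. Hence

$$
\mathcal{E}(\lambda)=\{\Pi v:Q_\lambda(v)\le0\}
$$

is an ellipsoid containing $K$. Since $\sum_i\ell_i^2\ge1/p$ and $Q_\lambda(\bar v)<0$, we may write

$$
Q_\lambda(v)=(v-v_0)^TM(v-v_0)-\beta,\qquad M\succ0,\quad 0<\beta\le s+k/p. \tag{11}
$$

We compare $\mathcal{E}(\lambda)$ with the sets obtained by shifting the right-hand sides in (8). Let

$$
V(\tau)=\operatorname{vol}\{\Pi v:\ q_i(v)\le\tau_i,\ i=1,\dots,p\},\qquad \tau\in\mathbb{R}^p,
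$$

and

$$
\bar\rho=\frac{\pi^{k/2}}{\sqrt p}\,\frac{\Gamma\big(\frac{n+p+1}2\big)}{\Gamma\big(\frac n2+1\big)}\,\frac{(s+k/p)^{n/2}}{s^{m/2}}. \tag{12}
$$

**Lemma 3.1** *For every positive $\lambda$ there is a $\tau$ with $\lambda^T\tau=0$ and $\operatorname{vol}\mathcal{E}(\lambda)\le\bar\rho\,V(\tau)$.*

*Proof* Let $L$ be the orthogonal complement of $\ker\Pi$ in the inner product defined by $M$. It has dimension $n$, and $\Pi$ maps it bijectively onto $\mathbb{R}^n$. Choose an $N\times n$ matrix $R$ with range $L$ and $R^TA_\lambda R=\gamma_\lambda I$.

Substitute $v=v_\lambda+Rx$, and define $w_i$ and $g_i$ by $\ell_i(v)=w_i-g_i^Tx$. Then

$$
\frac{\lambda_i}{\gamma_\lambda}q_i(v)=x^TB_ix+g_i^Tx-w_i,\qquad B_i=\frac{\lambda_i}{\gamma_\lambda}R^TD_i^TD_iR.
$$

These data satisfy (2), and $\mathbf 1^Tw=1$. Take $t$ from Theorem 2.1 and put $\tau_i=\gamma_\lambda(t_i-w_i)/\lambda_i$. Then $\lambda^T\tau=0$ and

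$$
V(\tau)\ge|\det\Pi R|\operatorname{vol}S_t. \tag{13}
$$

By the choice of $L$, the ellipsoid $\{v:v^TMv\le\beta\}$ has the same image under $\Pi$ as its section by $L$. Moreover, (10) gives $R^TMR=sI+G^TG$, a matrix with determinant $s^m\prod_j(\sigma_j^2+s)$. Thus, by (11),

$$
\operatorname{vol}\mathcal{E}(\lambda)\le|\det\Pi R|\;\kappa_n\,\frac{(s+k/p)^{n/2}}{s^{m/2}}\prod_{j=1}^k(\sigma_j^2+s)^{-1/2}.
$$

Since $s\ge2$, comparison with (3) and (13) proves the claim. □

A suitable choice of $\lambda$ removes the shift $\tau$.

**Lemma 3.2** *We have $\inf_{\lambda>0}\operatorname{vol}\mathcal{E}(\lambda)\le\bar\rho\operatorname{vol}K$.*

*Proof* The vectors $\tau$ for which the system $q_i\le\tau_i$ is feasible form a convex set, which by (9) contains a neighborhood of $0$. On this set $V^{1/n}$ is finite and nondecreasing in each coordinate. It is concave by the Brunn–Minkowski inequality. It therefore has a supergradient $\mu\ge0$ at the origin:

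$$
V(\tau)^{1/n}\le V(0)^{1/n}+\mu^T\tau.
$$

For $\delta>0$, apply Lemma 3.1 to $\lambda=\mu+\delta\mathbf 1$. The resulting $\tau$ has $V(\tau)>0$. As $q_i\ge-1$, this forces $\tau_i\ge-1$ for every $i$. Consequently $\mu^T\tau=-\delta\,\mathbf 1^T\tau\le\delta p$, and

$$
\operatorname{vol}\mathcal{E}(\lambda)\le\bar\rho\,\big((\operatorname{vol}K)^{1/n}+\delta p\big)^n.
$$

Now let $\delta\to0$. □

### 3.2 Convex programming formulations

The multipliers in Lemma 3.2 are defined through volumes. We avoid computing them by optimizing over a convex family that contains every $\mathcal{E}(\lambda)$. For this we use the Kronecker product constraints of Anstreicher [2]. The matrix

$$
\mathcal{A}_i(v)=\begin{pmatrix}1&(D_iv+d_i)^T\\ D_iv+d_i&I\end{pmatrix}
$$

is positive semidefinite exactly when $q_i(v)\le0$. Define the symmetric matrix $W(\mu,Z)$, which is affine in $\mu$ and $Z=(Z_{ij})_{i<j}$, by the identity

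$$
(v;1)^TW(\mu,Z)(v;1)=1+\sum_i\mu_iq_i(v)-\sum_{i<j}\operatorname{Tr}\big(Z_{ij}\,(\mathcal{A}_i(v)\otimes\mathcal{A}_j(v))\big).
$$

Consider the following problem in the variables $P,y,\mu,Z$:

$$
(SDP)\qquad
\begin{array}{ll}
\max&(\det P)^{1/n}\\[2pt]
\text{s.t.}&\begin{pmatrix}W(\mu,Z)&(P\Pi,\ y)^T\\ (P\Pi,\ y)&I\end{pmatrix}\succeq0,\\[10pt]
&P\succeq0,\quad y\in\mathbb{R}^n,\quad\mu\ge0,\quad Z_{ij}\succeq0 .
\end{array}
$$

By Schur's complement, the matrix inequality says that

$$
\|P\Pi v+y\|^2\le(v;1)^TW(\mu,Z)(v;1)\quad\text{for all }v\in\mathbb{R}^N. \tag{14}
$$

**Theorem 3.1 (semidefinite approximation of the main problem)** *Let $2\le p\le n$, and let $K$ satisfy (8) and (9). Then (SDP) has an optimal solution. For any such solution, $\mathcal{E}=\{x:\|Px+y\|\le1\}$ is an ellipsoid containing $K$, and*

$$
\operatorname{vol}\mathcal{E}\le\bar\rho\operatorname{vol}K\le\left(\frac{4n}{\sqrt p}\right)^{p-1}\operatorname{vol}K.
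$$

*If $n\ge3p-1$, then $\bar\rho=\rho(n,p)$.*

*Proof* **(containment and solvability)** Kronecker products of positive semidefinite matrices are positive semidefinite. The right-hand side of (14) is therefore at most one whenever all $q_i(v)\le0$, and so $K\subseteq\mathcal{E}$.

At $\bar v$ we have $q_i(\bar v)<0$ and $\mathcal{A}_i(\bar v)\succ0$. Thus (14) at $\bar v$ bounds $\mu$ and $Z$. The matrix inequality then bounds $P$ and $y$. The feasible set is compact, and the maximum is attained.

**(volume)** By Lemma 3.2, it suffices to show that each $\mathcal{E}(\lambda)$ comes from a feasible solution. With $\xi_i=(1;\,-D_iv_\lambda-d_i)$, direct expansion gives

$$
\ell_i(v)=\operatorname{Tr}(Y_i\mathcal{A}_i(v)),\qquad Y_i=\frac{\lambda_i}{\gamma_\lambda}\xi_i\xi_i^T\succeq0.
$$

Hence $\ell_i\ell_j=\operatorname{Tr}\big((Y_i\otimes Y_j)(\mathcal{A}_i\otimes\mathcal{A}_j)\big)$. By (11), $\mathcal{E}(\lambda)=\{x:\|Px+y\|\le1\}$, where $P\succ0$ and $y$ are defined by

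$$
\|Px+y\|^2=\min\{(v-v_0)^TM(v-v_0)/\beta:\ \Pi v=x\}.
$$

In particular, $\|P\Pi v+y\|^2\le1+Q_\lambda(v)/\beta$. In view of (10), this is (14) with

$$
\mu=\frac{s\lambda}{\beta\gamma_\lambda},\qquad Z_{ij}=\frac2\beta\,Y_i\otimes Y_j.
$$

**(the constant)** If $n\ge3p-1$, then $s=m/p$ and $s+k/p=n/p$, so (12) becomes (1).

In general, the inequalities $\log(\xi-1)\le(\log\Gamma)'(\xi)\le\log\xi$ for $\xi>1$ give

$$
\Big(\frac n2\Big)^{k/2}\le\frac{\Gamma\big(\frac{n+p+1}2\big)}{\Gamma\big(\frac n2+1\big)}\le\Big(\frac{n+p+1}2\Big)^{k/2}\le\Big(\frac{5n}4\Big)^{k/2}. \tag{15}
$$

The last factor of (12) increases with $s$ on $[m/p,\infty)$, and $s\le2n/p$. It is therefore at most

$$
(2n/p)^{k/2}\big(1+k/(2n)\big)^{n/2}\le(2\sqrt e\,n/p)^{k/2}.
$$

Since $5\pi\sqrt e/2<16$, we obtain $\bar\rho\le(4n/\sqrt p)^k$. □

Problem (SDP) has polynomial size. It is strictly feasible: $W(\mathbf 1/(2p),0)\succ0$, so one may take $y=0$ and small positive multiples of the identity for $P$ and $Z_{ij}$. Suppose the data, including $\bar v$, are rational. Then this point and the bounds in the proof supply inner and outer balls of polynomial encoding length for the feasible set. The ellipsoid method [11] thus attains the stated volume, up to a factor $1+\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.

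The volume bound also controls the shape of the computed ellipsoid.

**Corollary 3.1** *In the setting of Theorem 3.1, choose affine coordinates in which the smallest ellipsoid containing $K$ is the unit ball. Then the semiaxes $\alpha_1,\dots,\alpha_n$ of $\mathcal{E}$ satisfy*

$$
\sum_{j=1}^n\big(\alpha_j^{-2}-1+2\log\alpha_j\big)\le2(p-1)\log(4n/\sqrt p).
$$

*In particular, for $0<\varepsilon\le1/2$, all but $O(\varepsilon^{-2}p\log n)$ of them lie in $[1-\varepsilon,1+\varepsilon]$.*

*Proof* By John's theorem [12], $K$ carries a probability measure with mean zero and covariance $I/n$. Averaging $\|Px+y\|^2\le1$ over it gives $\sum_j\alpha_j^{-2}\le n$. Theorem 3.1 gives $\prod_j\alpha_j\le(4n/\sqrt p)^{p-1}$, and the inequality follows. Each summand is nonnegative, and it is at least a constant times $\varepsilon^2$ when $|\alpha_j-1|>\varepsilon$. □

For the main problem itself, a convex program in only $p$ variables suffices if we give up a factor $e^p$ in volume. The multipliers come from a Laplace transform, in the spirit of Barvinok and Rudelson's volume estimate for polyhedra [4].

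**Theorem 3.2 (formulation in $p$ variables)** *In the setting of Theorem 3.1, suppose that $N=n$ and $\Pi=I$. The function*

$$
\Phi(\lambda)=\gamma_\lambda-\tfrac12\log\det A_\lambda-\sum_{i=1}^p\log\lambda_i
$$

*is convex and attains its minimum over $\lambda>0$. A minimizer satisfies $\operatorname{vol}\mathcal{E}(\lambda)\le e^p\bar\rho\operatorname{vol}K$.*

*Proof* By Fubini's theorem,

$$
\int_{\mathbb{R}^p}V(\tau)e^{-\lambda^T\tau}d\tau=\frac1{\prod_i\lambda_i}\int_{\mathbb{R}^n}e^{-q_\lambda(v)}dv=\pi^{n/2}e^{\Phi(\lambda)}.
$$

Thus $\Phi$ is convex by Hölder's inequality. We have $\gamma_\lambda\ge\sum_i\lambda_i|q_i(\bar v)|$ and $\det A_\lambda=O(\|\lambda\|^n)$. Hence $\Phi$ tends to infinity both as $\|\lambda\|\to\infty$ and at the boundary of the orthant, and a minimizer exists.

At a minimizer, $\nabla\Phi=0$ says that the log-concave function $V(\tau)e^{-\lambda^T\tau}$ has its barycenter at $0$. By Fradelizi's theorem [9], an integrable log-concave function on $\mathbb{R}^p$ is at most $e^p$ times its value at the barycenter. Therefore $V(\tau)\le e^pV(0)$ whenever $\lambda^T\tau=0$, and Lemma 3.1 completes the proof. □

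### 3.3 Tightness of the bound

Let $\rho^*(n,p)$ be the supremum of $\operatorname{vol}\mathcal{E}^*/\operatorname{vol}K$ over all intersections $K$ of $p$ nondegenerate ellipsoids in $\mathbb{R}^n$ with nonempty interior.

**Theorem 3.3** *For $2\le p\le n$,*

$$
\left(\frac n{2\sqrt p}\right)^{p-1}\le\Big(\frac34\Big)^{p/2}\rho(n,p)\le\rho^*(n,p)\le\left(\frac{4n}{\sqrt p}\right)^{p-1}.
$$

*If $n\ge3p-1$ and $p$ divides $n+1$, then $\rho^*(n,p)=\rho(n,p)$.*

*Proof* The upper bounds follow from Theorem 3.1. For the lower bounds, write $m=m_1+\dots+m_p$ with $m_i\in\{\lfloor m/p\rfloor,\lceil m/p\rceil\}$. Use coordinates $x=(u_1;\dots;u_k;z_1;\dots;z_p)$ with $u_i\in\mathbb{R}$ and $z_i\in\mathbb{R}^{m_i}$. Put $u_p=1-u_1-\dots-u_k$ and

$$
K_0=\{x\in\mathbb{R}^n:\ \|z_i\|^2\le u_i,\ i=1,\dots,p\}.
$$

Adding $\varepsilon\|x\|^2$ to each left-hand side gives, for small $\varepsilon>0$, an intersection of $p$ nondegenerate ellipsoids. It lies in $K_0$, and it contains homothetic copies of $K_0$ with ratio tending to one as $\varepsilon\to0$. It therefore suffices to bound the volume ratio of $K_0$ from below.

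For fixed $z=(z_1;\dots;z_p)$ with $\|z\|\le1$, the admissible $(u_1;\dots;u_k)$ form a simplex of volume $(1-\|z\|^2)^k/k!$. Hence

$$
\operatorname{vol}K_0=\frac1{k!}\int_{\|z\|\le1}(1-\|z\|^2)^k\,dz=\frac{\pi^{m/2}}{\Gamma\big(\frac{n+p+1}2\big)}. \tag{16}
$$

Define a random point of $K_0$ as follows. Choose an index $i$ with probability $\theta_i=(m_i+1)/(n+1)$. Set $u_i=1$, take $z_i$ uniformly on the unit sphere if $m_i>0$, and set all other $u_j$ and $z_j$ to zero. The covariance matrix $X$ of this point is block diagonal. Its $u$-block has determinant $\prod_i\theta_i$, and its nonempty $z_i$-blocks are $(\theta_i/m_i)I$. Therefore

$$
\det X=(n+1)^{-(n+1)}\exp\sum_i\varphi(m_i),\qquad\varphi(\xi)=(\xi+1)\log(\xi+1)-\xi\log\xi,
$$

with $\varphi(0)=0$.

If the ellipsoid $\{x:(x-x_0)^TH(x-x_0)\le1\}$ contains $K_0$, then $\operatorname{Tr}(HX)\le1$, and so $\det(HX)\le n^{-n}$. Its volume is thus at least

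$$
\kappa_n\,n^{n/2}\sqrt{\det X}. \tag{17}
$$

If $p$ divides $n+1$, then every $m_i$ equals $m/p$ and $\det X=m^{-m}p^{-p}$. The quotient of (17) and (16) is then exactly $\rho(n,p)$.

In general, $\sum_i\varphi(m_i)=p\,\tilde\varphi(m/p)$, where $\tilde\varphi$ interpolates $\varphi$ linearly between the integers. On $[0,1]$ the difference $\varphi-\tilde\varphi$ has maximum $\log(4/3)$, attained at $1/3$. On $[1,\infty)$ it is at most $1/16$, because $|\varphi''|\le1/2$ there. Thus $\det X\ge(3/4)^pm^{-m}p^{-p}$, and $\rho^*(n,p)\ge(3/4)^{p/2}\rho(n,p)$.

Finally, (15) and the inequalities $n^n/m^m\ge n^k$, $p\le2k$ and $p\le2^k$ give

$$
\Big(\frac34\Big)^{p/2}\rho(n,p)\ge\Big(\frac{9\pi}{64}\cdot\frac{n^2}p\Big)^{k/2}\ge\Big(\frac n{2\sqrt p}\Big)^k .
$$

□

For $2\le p\le n$, Theorem 3.3 shows that $\rho^*(n,p)^{1/n}\to1$ as $n\to\infty$ if and only if $p\log n=o(n)$. This is exactly the range in which every intersection of $p$ ellipsoids has asymptotically the volume radius of its smallest enclosing ellipsoid.

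The tightness proved here concerns the comparison with $K$. We do not claim that the ratio between the solution of (SDP) and $\mathcal{E}^*$ is ever as large, nor that approximating $\mathcal{E}^*$ becomes hard at $p\asymp n/\log n$. The exact value of $\rho^*(n,p)$ also remains open when $p\le n<3p-1$ or when $p$ does not divide $n+1$.
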